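\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{dfn}[prop]{Definition}
\theoremstyle{definition}
\newtheorem{note}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Equilibria are the only obstacle to extending a local stabilizer for generalized backstepping systems with two or more inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems $\dot x=f(x)+Bu$ with a constant input matrix of rank at least two, under a sign condition on $f$ that replaces the triangular structure of backstepping. The condition covers chains with bounded non-triangular terms, and polynomial systems that are controllable by saturation of constant directions. We prove that a continuous local stabilizer with no other closed-loop equilibrium can be modified, away from the origin, into a static continuous global stabilizer. If the linearization is stabilizable and the branch of equilibria through the origin is regular, it follows that a smooth static global stabilizer exists if and only if this branch is unbounded. Both statements fail for one input. As an illustration, three adjacent actuators suffice for the smooth static global stabilization of the uniform state of the Lorenz--96 model, in every dimension $n\geq4$ and for every nonzero forcing.
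\end{abstract}

\section{Introduction}

Backstepping \cite{KKK} yields smooth static global stabilizers under two requirements: the system is triangular, and a smooth virtual control is available at each step. Stein Shiromoto, Andrieu and Prieur \cite{SAP} observed that one bounded term, through which the input enters the upper equation, makes the backstepping equation implicit. For such systems they reach a compact attractor with one controller, and then switch with hysteresis to a local stabilizer whose basin is assumed to contain that attractor. Their work raises a basic question. When the structure needed by backstepping is lost, is it only the design that fails, or does the static stabilizer cease to exist?

The known answers either keep a special structure or enlarge the class of controllers. For triangular systems with singular links, Coron and Praly \cite{CP} and Tsinias \cite{Ts} obtain static stabilizers under additional conditions, and Pavlichkov and Ge \cite{PG} obtain time-periodic ones. For general systems, suitable controllability properties lead to time-varying \cite{Co95}, discontinuous \cite{CLSS} or hybrid \cite{PGT} feedback. A given local stabilizer can be made part of a global one by hybrid logic \cite{Pr}, by static feedback when two control Lyapunov functions are compatible \cite{AP}, or by dynamic feedback when the system is weakly contractive \cite{ABGSS}. In the opposite direction, there are topological necessary conditions for static continuous stabilization \cite{Br,Co90,KZ,Kv}. They are not sufficient in general.

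We answer the question for systems with a constant input matrix and at least two inputs. Triangularity is replaced by a sign condition along a flag of subspaces. This condition is modelled on the saturation method, by which Jurdjevic and Kupka \cite{JK} proved controllability of polynomial systems, and Agrachev and Sarychev \cite{AS} proved controllability of Galerkin approximations of the Navier--Stokes equations. Under it, a local stabilizer extends to a static global stabilizer exactly when it extends to a feedback without parasitic equilibria. Limit cycles, chaotic attractors and finite escape times can always be removed. Neither a global control Lyapunov function nor a global controller is assumed, and the non-triangular terms need not be small. We know of no earlier result that turns this kind of controllability into an exact criterion for static global stabilization.

Besides saturation, the proof borrows two ideas from the $h$-principle \cite{EM,Gr}: correcting a function by fast oscillations in space, and realizing a homotopy in nested thin neighborhoods. It proves existence, and it is not meant as a practical design.

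Section \ref{sec:problem} gives the assumptions and the class of controllers. The results are stated in Section \ref{sec:main} and applied in Section \ref{sec:ill}, which also contains the single-input counterexample. The proofs are in Section \ref{sec:proof}, and Section \ref{sec:concl} lists what remains open.

\section{Problem statement}\label{sec:problem}

We consider the system
\begin{equation}\label{sys}
\dot x=f(x)+Bu,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ is smooth (that is, $C^\infty$), $f(0)=0$, and $B$ is a constant matrix of rank $m$. The states that some input holds at rest form the \emph{equilibrium set}
$$Z=\{x\in\R^n: f(x)\in\operatorname{Im}B\}.$$
A point $x\in Z$ is \emph{regular} if $[Df(x)\ \ B]$ has rank $n$. Near such a point, $Z$ is a manifold of dimension $m$. The connected component of the origin in $Z$ is denoted by $Z_0$.

\subsection{Assumptions}

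We start from a local controller, defined on the whole space.

\begin{assumption}[Local stabilizer]\label{A1}
A continuous map $\varphi_\ell:\R^n\to\R^m$ is given such that the origin is locally asymptotically stable for the vector field $X=f+B\varphi_\ell$.
\end{assumption}

In backstepping, the variables that are already under control serve as inputs for the next ones. We keep only a weak trace of this mechanism.

\begin{dfn}
Let $E\subset E'$ be subspaces of $\R^n$. We say that $E$ \emph{drives} $E'$ if, for every $x\in\R^n$ and every vector $p$ orthogonal to $E$ but not to $E'$, the set
$$\{e\in E: p\cdot f(x+e)<0\}$$
is unbounded.
\end{dfn}

\begin{assumption}[Generalized backstepping structure]\label{A2}
There are subspaces $\operatorname{Im}B=E_0\subset E_1\subset\dots\subset E_r=\R^n$ such that each one drives the next.
\end{assumption}

Here are three ways to check this assumption.

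\emph{Non-triangular chains.} Let $x=(x_1,\dots,x_N)$, with blocks of any dimensions, and
\begin{equation}\label{chain}
\dot x_i=f_i(x_1,\dots,x_N)\quad(i<N),\qquad \dot x_N=f_N(x)+u .
\end{equation}
For $i<N$, suppose that $|f_i(x)|\le\Psi_i(x_1,\dots,x_{i+1})$ for some function $\Psi_i$, which is the type of bound used in \cite{SAP}. Suppose also that, for fixed $(x_1,\dots,x_i)$, the range of $f_i$ lies in no affine half-space. Let $E_j$ be spanned by the last $j+1$ blocks. If $p=(p_1,\dots,p_i,0,\dots,0)$ with $p_i\ne0$, then $p\cdot f$ is unbounded below for fixed $(x_1,\dots,x_i)$. Hence Assumption \ref{A2} holds.

\emph{Polynomials of odd degree.} Let $f$ have odd degree $k$ and leading part $f^{[k]}$. Since $f(x+te)=t^kf^{[k]}(e)+O(|t|^{k-1})$, every $E$ drives $E+\operatorname{span}f^{[k]}(E)$. So Assumption \ref{A2} holds if no proper subspace invariant under $f^{[k]}$ contains $\operatorname{Im}B$. This is the controllability condition of \cite{JK}.

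\emph{Quadratic systems.} Let $f$ have degree two and quadratic part $\mathcal Q(x,x)$, with $\mathcal Q$ symmetric and bilinear. If $e$, $e'$, $\mathcal Q(e,e)$ and $\mathcal Q(e',e')$ belong to $E$, then $E$ drives $E+\R\,\mathcal Q(e,e')$, as one sees along the lines $x+t(e\pm e')$. This is the mechanism by which forced Fourier modes generate new ones in \cite{AS}.

The last assumption is satisfied by every global stabilizer.

\begin{assumption}[No parasitic equilibrium]\label{A3}
$X(x)\ne0$ for all $x\ne0$.
\end{assumption}

It involves only the values of $\varphi_\ell$ on $Z$, and it puts no other restriction on the global dynamics of $X$.

\subsection{Class of controllers}

Our controllers are static continuous maps $u=\varphi(x)$. Such a map is a local (global) \emph{stabilizer} if the origin is locally (globally) asymptotically stable for the closed loop, all solutions being taken into account. A \emph{Lyapunov function} of a continuous vector field $Y$ is a smooth, proper, positive definite function $V$ on $\R^n$ with $\nabla V\cdot Y<0$ outside the origin.

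Under Assumptions \ref{A1} and \ref{A3}, fix a closed ball $\D$, centered at the origin and contained in the basin of attraction of $X$. The local controller will be kept on $\D$. We also need the closed loops of systems with more inputs than \eqref{sys}.

\begin{dfn}
For a subspace $E\supset\operatorname{Im}B$, let $\X(E)$ be the set of continuous vector fields $Y$ on $\R^n$ such that $Y-f$ takes its values in $E$, $Y$ vanishes only at the origin, and $Y=X$ near $\D$. A \emph{homotopy in $\X(E)$} is a family $(Y_s)_{s\in[0,1]}$ in $\X(E)$, continuous in $(s,x)$, whose members equal $X$ on a common neighborhood of $\D$.
\end{dfn}

Note that $X$ belongs to every $\X(E)$.

\section{Main result}\label{sec:main}

The following proposition plays the role of one backstepping step. It removes the fictitious inputs in $E'$.

\begin{prop}\label{step}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Let $\operatorname{Im}B\subset E\subset E'$, where $\dim E\ge2$ and $E$ drives $E'$. If $X$ is homotopic in $\X(E')$ to a field that has a Lyapunov function, then $X$ is homotopic in $\X(E)$ to a field that has a Lyapunov function.
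\end{prop}

Iterating it gives the main result.

\begin{thm}\label{main}
Let $m\ge2$ and let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For every closed ball $\D$ centered at the origin and contained in the basin of attraction of $X$, system \eqref{sys} has a static continuous global stabilizer $\varphi$ with $\varphi=\varphi_\ell$ on $\D$. If $\varphi_\ell$ is smooth near $\D$, then $\varphi$ can be taken smooth on $\R^n$.
\end{thm}

Thus, for $m\ge2$ and under Assumption \ref{A2}, a static continuous global stabilizer exists if and only if some feedback satisfies Assumptions \ref{A1} and \ref{A3}. When the linearization is stabilizable, the origin is a regular point of $Z$, and the criterion can be read on $Z$ alone.

\begin{thm}\label{branch}
Let $m\ge2$, let Assumption \ref{A2} hold, and let $(Df(0),B)$ be stabilizable. The following are equivalent.
\begin{enumerate}[(a)]
\item System \eqref{sys} has a static continuous global stabilizer.
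\item Every continuous (smooth) local stabilizer coincides near the origin with a continuous (smooth) global stabilizer.
\item Some continuous map $\psi:Z\to\R^m$ vanishes only at the origin and has local degree $\pm1$ there.
\end{enumerate}
If all points of $Z_0$ are regular, these properties are also equivalent to:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item $Z_0$ is unbounded.
\end{enumerate}
\end{thm}

The idea behind Proposition \ref{step} is as follows. Write $x=(z,y)$, where $y$ is the component in $E$. Where $\dot y\neq0$, the variable $y$ acts as a clock, so a static feedback can alternate between velocities as a time-varying one would. Since $\dot y$ is free, we may also change coordinates in each fiber $\{z=\text{const}\}$ at no cost. This lets us use values of $\dot z$ that are available only far away in the fiber. The difficulty lies where $\dot y=0$, because the clock stops and the true value of $\dot z$ must be used. The homotopy serves to restore this true value on a set that trajectories cross almost instantly. Both parts of the argument need $\dim E\geq2$.

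\begin{note}\label{dyn}
If $m=1$ or Assumption \ref{A3} fails, one controller state is enough. Under Assumptions \ref{A1} and \ref{A2}, append an integrator $\dot\zeta=u_{m+1}$ and use the subspaces $E_j\times\R$. Put $u_{m+1}=1-\chi(x)(1+\zeta)$, where $\chi$ is a cut-off function equal to $1$ near the origin and supported in the basin of $X$. The extended system satisfies the hypotheses of Theorem \ref{main}.
\end{note}

\section{Illustration}\label{sec:ill}

\paragraph{A non-triangular chain.} Let $x_1,x_2,x_3\in\R^m$ with $m\ge2$, and
$$\dot x_1=x_2+g(x_1)+h(x_1,x_3),\qquad \dot x_2=x_3,\qquad\dot x_3=u .$$
Here $g$ and $h$ are smooth, $g(0)=0$, $h(x_1,0)=0$, and $h(x_1,\cdot)$ is bounded for each $x_1$. This is a multi-input analogue of the example of \cite{SAP}, with an integrator at the input. It has the form \eqref{chain}, and $Z=\{x_3=0,\ x_2=-g(x_1)\}$. Property (c) holds with $\psi=x_1$. So a smooth static global stabilizer exists whenever the linearization is stabilizable, however large $h$ is.

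\paragraph{The Lorenz--96 model.} Let $n\ge4$ and $c\neq0$. With indices modulo $n$, consider the model of \cite{Lo} with three actuators:
$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+c+u_i,\qquad u_i=0\ \text{ for }4\le i\le n .$$
We claim that a smooth static feedback globally stabilizes $x^*=(c,\dots,c)$. Let $(e_i)$ be the standard basis and let $3\le j<n$. We have
$$f(x+t(e_{j-1}\pm e_j))=\mp t^2e_{j+1}+O(|t|).$$
So the span of $e_1,\dots,e_j$ drives the span of $e_1,\dots,e_{j+1}$. Next, $Df(x^*)e_{j-1}=c(e_{j-2}-e_{j+1})-e_{j-1}$, so the linearization is controllable. Finally, $Z$ is given by
$$(x_{i+1}-x_{i-2})x_{i-1}=x_i-c,\qquad 4\le i\le n .$$
These equations can be solved successively for $x_5,\dots,x_{n+1}=x_1$ when $(x_2,x_3,x_4)$ is near $(c,c,c)$. Hence $\psi=(x_2-c,x_3-c,x_4-c)$ is a chart of $Z$ at $x^*$ and has no other zero on $Z$. Theorem \ref{branch} proves the claim.

\paragraph{A bounded branch.} The system
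$$\dot z=(1+y_1)(z^2+|y|^2-2y_1),\qquad\dot y=u\in\R^2,$$
satisfies Assumption \ref{A2} and has a controllable linearization. Its equilibrium set is regular and consists of a sphere through the origin and a disjoint plane. It therefore has no static continuous global stabilizer, although Remark \ref{dyn} provides a dynamic one.

\paragraph{One input is not enough.} Consider in the plane
$$\dot z=F(z,y)=\cos y\,(z\cos^2y+\sin y\cos y+\sin^2y),\qquad\dot y=u .$$
Assumption \ref{A2} holds, because $F(z,y+\pi)=-F(z,y)$ and $F(z,\cdot)\not\equiv0$. The feedback $\varphi_\ell=y-4F$ gives a linearization with the double eigenvalue $-1$. It has no other equilibrium, since $F(z,0)=z$. The branch $Z_0=\{z=-\tan y-\tan^2y,\ |y|<\pi/2\}$ is regular and unbounded.

Suppose that $\varphi$ is a continuous global stabilizer. On each line $y=\pm\pi/2$ we have $F=0$, so $\varphi$ has a constant nonzero sign there. Solutions starting outside the strip $|y|\le\pi/2$ must enter it. Hence the closed loop points inward on both lines, and the strip is forward invariant. But in the strip $\dot z\ge0$ whenever $z\ge1/4$, a contradiction. So both theorems fail for $m=1$.

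\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof of Proposition \ref{step}}

Choose orthonormal coordinates $x=(z,y)\in\R^d\times\R^q$ in which $E=\{0\}\times\R^q$ and $E'=H\times\R^q$. We have $q\ge2$. Let $F$ be the $z$-component of $f$. The fields in $\X(E)$ have the form $(F,v)$. Those in $\X(E')$ have the form $(a,v)$, with $a-F$ valued in $H$. We write $\T=\R/\mathbb Z$.

Our basic operation replaces a field and its Lyapunov function by another such pair. The two pairs differ only on a compact subset of a given open set $O\not\ni0$, and the change in the Lyapunov function can be made uniformly as small as we wish. We call this a \emph{correction in $O$}. Corrections may be carried out successively in a locally finite sequence of open sets. Indeed, the fields and the functions are then locally eventually constant. If the $k$th change is at most $2^{-k-1}$ times the initial Lyapunov function, the limit is at least half of that function, so it is a Lyapunov function of the limit field.

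We need three lemmas. The first one is averaging in space.

\begin{lem}\label{avg}
Let $V$ be a Lyapunov function of $Y$, and let $K$ be a compact subset of an open set $O\not\ni0$. Let $\widetilde Y:\R^n\times\T\to\R^n$ be continuous, with $\widetilde Y(x,\theta)=Y(x)$ for $x\notin K$. Suppose that $\tau\in\R^n$ satisfies $\tau\cdot\widetilde Y>0$ on $K\times\T$, and that the function
$$h=\frac{\nabla V\cdot\widetilde Y}{\tau\cdot\widetilde Y}$$
has a negative mean $\bar h(x)$ over $\T$ for every $x\in K$. Then, for all small $\varepsilon>0$ and all $\theta_0\in\T$, the field $\widetilde Y(x,\theta_0+\tau\cdot x/\varepsilon)$ is a correction of $Y$ in $O$.
\end{lem}

\begin{proof}
Both inequalities hold on a compact neighborhood $K'\subset O$ of $K$. Approximating $\bar h-h$, we find a smooth function $g(x,\theta)$ with zero mean in $\theta$ and $h+g<0$ on $K'\times\T$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $K$ and supported in $K'$. With $\theta(x)=\theta_0+\tau\cdot x/\varepsilon$, put
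$$V'(x)=V(x)+\varepsilon\chi(x)\int_0^{\theta(x)}g(x,t)\,dt .$$
Uniformly in $x\in K'$ and $\theta_0$, we have $V'-V=O(\varepsilon)$ and, at $\theta=\theta(x)$,
$$\nabla V'\cdot\widetilde Y=\big[(1-\chi)h+\chi(h+g)\big]\,\tau\cdot\widetilde Y+O(\varepsilon).$$
The bracket is negative on $K'\times\T$, because $h<0$ when $x\notin K$.
\end{proof}

The second lemma confines the fictitious inputs to the region where $\dot y\neq0$.

\begin{lem}\label{clock}
Under the hypotheses of Proposition \ref{step}, there are a field $(a,v)\in\X(E')$ with a Lyapunov function, and a number $R$ larger than the radius of $\D$, such that:
\begin{enumerate}[(i)]
\item the support of $a-F$ is contained in $\{|x|>R,\ v\ne0\}$;
\item $(F,v)$ belongs to $\X(E)$ and is homotopic to $X$ in $\X(E)$;
\item for each $z$, the zeros of $v(z,\cdot)$ in the region $|x|>R$ are isolated.
\end{enumerate}
\end{lem}

\begin{proof}
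\emph{Step 1: preparation.} Let $Y_s=(a_s,v_s)$ be a homotopy in $\X(E')$ from $Y_0=X$ to a field $Y_1$ with a Lyapunov function. We may assume that $v_s(x)$ is smooth in $s$. To arrange this, approximate it away from the origin by a smooth map, with an error less than $\frac13\min_s|Y_s(x)|$. Then restore the end values by adding a function affine in $s$, and glue to $v_0$ near $\D$ with a cut-off in $x$.

Put $\Gamma_x=\{-v_s(x):s\in[0,1]\}$. Its projection on the first two coordinates of $\R^q$ has zero area. Let $\omega:\T\to\R^2\times\{0\}\subset\R^q$ be Hilbert's square-filling curve, run forth and back. It carries the Lebesgue measure of $\T$ to the area measure of the unit square. Therefore, for all $x$, all $\eta\in\R^q$ and all $\delta>0$,
\begin{equation}\label{null}
\{\theta\in\T:\eta+\delta\omega(\theta)\in\Gamma_x\}\ \text{ has measure zero.}
\end{equation}

Let $\sigma_0:\R^n\to[0,1]$ be continuous, zero near $\D$, and equal to $1$ wherever $Y_s(x)$ depends on $s$. Write $\sigma_0=\sum_{k\ge1}\rho_k$, where the $\rho_k\geq0$ are continuous and their supports $K_k$ are compact and locally finite. Put $\sigma_k=\sigma_0-\rho_1-\dots-\rho_k$. We can arrange that, for suitable vectors $\tau_k$,
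\begin{equation}\label{tau}
\tau_k\cdot Y_s(x)>0\qquad\text{for }x\in K_k,\ \ \sigma_k(x)\le s\le\sigma_{k-1}(x).
\end{equation}
Indeed, start from any such sum. Divide each term into many equal parts, and then split each part by a fine finite partition of unity. By uniform continuity, the direction of $Y_s(x)$ is then almost constant on each of the sets in \eqref{tau}. Fix a locally finite family of bounded open sets $O_k\supset K_k$ whose closures miss $\D$.

\emph{Step 2: induction.} Starting from $s_0=\sigma_0$ and $\eta_0=0$, we construct continuous maps $s_k:\R^n\to[0,1]$ and $\eta_k:\R^n\to\R^q$. They are changed at stage $k$ only in $O_k$, and have the following properties.
\begin{enumerate}[(A)]
\item The field $Y^k(x)=Y_{s_k(x)}(x)+(0,\eta_k(x))$ is a correction of $Y^{k-1}$ in $O_k$. Here $Y^0=Y_1$.
\item $s_k=\sigma_k$ on an open set $N_k$ containing the closed set $\Lambda_k=\{x:\eta_k(x)\in\Gamma_x\}$.
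\item $|\eta_k|<|X|$ outside the origin, and the inequalities \eqref{tau}, for all indices, remain true when $(0,\eta_k(x))$ is added to $Y_s(x)$.
\end{enumerate}
Suppose that stage $k-1$ is complete. Choose a compact neighborhood $K\subset O_k\cap N_{k-1}$ of $K_k\cap\Lambda_{k-1}$ on which the inequality for $\tau_k$ in (C) still holds. Let $\chi$ be a cut-off supported in $K$ and equal to $1$ on an open set $O'\supset K_k\cap\Lambda_{k-1}$. For $\delta>0$ define
$$\eta(x,\theta)=\eta_{k-1}(x)+\delta\chi(x)\omega(\theta),\qquad \widetilde\Lambda=\{(x,\theta):\eta(x,\theta)\in\Gamma_x\}.$$
The set $\widetilde\Lambda$ is closed and lies in $N_{k-1}\times\T$. On the compact set $K_k\setminus O'$, the distance from $\eta_{k-1}(x)$ to $\Gamma_x$ has a positive minimum. So, for small $\delta$, the compact set $A=\widetilde\Lambda\cap(K_k\times\T)$ lies in $O'\times\T$. By \eqref{null}, its slice over each $x$ has measure zero.

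It follows that there is a continuous $\beta:\R^n\times\T\to[0,1]$, supported in $O'\times\T$ and equal to $1$ near $A$, with $\int_\T\beta(x,\theta)\,d\theta<\delta$ for all $x$. To see this, let such cut-offs decrease to the indicator function of $A$ and apply Dini's theorem to their integrals. Put
$$s(x,\theta)=s_{k-1}(x)-\beta(x,\theta)\rho_k(x),\qquad\widetilde Y(x,\theta)=Y_{s(x,\theta)}(x)+(0,\eta(x,\theta)).$$
On $K\times\T$ we have $\sigma_k\le s\le\sigma_{k-1}$, so $\tau_k\cdot\widetilde Y>0$ there for small $\delta$, with a lower bound independent of $\delta$. As $\delta\to0$, the map $\widetilde Y(x,\cdot)$ stays bounded and tends to $Y^{k-1}(x)$ in measure, uniformly in $x\in K$. Hence Lemma \ref{avg} applies when $\delta$ is small. Substituting $\theta=\tau_k\cdot x/\varepsilon$ in $s$ and $\eta$ defines $s_k$ and $\eta_k$, and gives (A).

Near a point of $A$ we have $\beta=1$, and near any other point of $\widetilde\Lambda$ we have $\rho_k=0$. In both cases $s=\sigma_k$, which gives (B). Property (C) holds for small $\delta$, since $K$ meets only finitely many of the sets $K_l$.

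\emph{Step 3: the limit.} Let $s_\infty$ and $\eta_\infty$ be the limits, and let $(a,v)$ be the limit field. It has a Lyapunov function. By (B), $s_\infty=0$ near $\Lambda=\{x:\eta_\infty(x)\in\Gamma_x\}$. All zeros of $v$ lie in $\Lambda$, so $a=a_0=F$ near them. Since $a=F$ near $\D$ as well, (i) holds for a suitable $R$.

Next consider the fields $\big(F(x),\,v_{ts_\infty(x)}(x)+\eta_\infty(x)\big)$ for $t\in[0,1]$. If the second component vanishes at $x\ne0$, then $x\in\Lambda$. The vector then equals $X(x)+(0,\eta_\infty(x))$, which is nonzero by (C). So these fields join $(F,v)$ to $X+(0,\eta_\infty)$ in $\X(E)$, and the fields $X+t(0,\eta_\infty)$ join the latter to $X$. This proves (ii).

Finally, on $\{|x|>R\}$ replace $v$ by a piecewise affine approximation on a fine locally finite triangulation. Let the error tend to zero at the sphere $|x|=R$. Let it also be small enough to preserve the Lyapunov inequality and (i), and smaller than $|(F,v)|$, which preserves (ii). On each $n$-simplex, $\det\partial_yv$ is a nonzero polynomial in the values at the vertices. After small independent random perturbations of these values, all these determinants are almost surely nonzero. Each fiber then contains at most one zero in each simplex, which gives (iii).
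\end{proof}

The third lemma imports a velocity from a distant point of the fiber. A \emph{vertical isotopy} is a smooth family $(\Phi^t)_{t\in[0,1]}$ of diffeomorphisms of $\R^n$ that preserve $z$, with $\Phi^0$ the identity. For a map $G$ on $\R^n$ and $w\in\R^q$, we write $G^w(z,y)=G(z,w)$.

\begin{lem}\label{transfer}
Let $P\subset\R^d$ and $Q\subset\R^q$ be open balls, and let $U\supset Q$ be open and connected, with $0\notin P\times U$. Let $v:\R^n\to\R^q$ be continuous and suppose that:
\begin{enumerate}
\item[(T1)] some vector $\xi$ satisfies $\xi\cdot v>0$ on $P\times Q$;
\item[(T2)] for each $y\in U$, some vector $\xi_y$ satisfies $\xi_y\cdot v>0$ on $\overline P\times\{y\}$.
\end{enumerate}
Let $w\in U$ and let $M\subset\R^q\setminus\{w\}$ be finite. Let $b,G:\R^n\to\R^d$ be continuous, and let $c\ge0$ be continuous with compact support in $P\times Q$. If $(b+cG^w,v)$ has a Lyapunov function, then it has a correction in $P\times U$ of the form
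$$(\alpha b+\gamma\,G\circ\Phi^1,\ v).$$
Here $\alpha,\gamma\ge0$ are continuous, and $(\alpha,\gamma)=(1,0)$ outside $P\times U$. The vertical isotopy $(\Phi^t)$ is supported in a compact subset of $P\times(U\setminus M)$ on which $\alpha=0$.
\end{lem}

\begin{proof}
\emph{Step 1: separating the two terms.} Choose closed balls $P_1\subset\operatorname{int}P_2$, $P_2\subset P$ and $Q_1\subset\operatorname{int}Q_2$, $Q_2\subset Q$, with $c$ supported in $P_1\times Q_1$. Let $\chi$ be a cut-off equal to $1$ on $P_2\times Q_2$, with compact support in $P\times Q$. Let $I'\subset\T$ be an open arc of length less than $1/(\#M+1)$, and let $I\subset I'$ be a closed arc. Choose continuous functions $\alpha_0,\gamma_0\ge0$ on $\T$ with mean $1$, such that $\alpha_0=0$ on $I'$ and $\gamma_0=0$ outside $I$. The family
$$\big((1-\chi+\chi\alpha_0(\theta))\,b+\gamma_0(\theta)\,c\,G^w,\ v\big)$$
has mean $(b+cG^w,v)$, and its product with $\tau=(0,\xi)$ does not depend on $\theta$. So Lemma \ref{avg} applies, with $\theta(y)=\theta_0+\xi\cdot y/\varepsilon$. Since $I'$ is short, we can choose $\theta_0$ so that $\theta(M)$ misses $I'$.

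We obtain a correction $(\alpha'b+\gamma G^w,v)$ with a Lyapunov function $V'$. Put
$$C=Q_1\cap\theta^{-1}(I),\qquad C'=\operatorname{int}Q_2\cap\theta^{-1}(I').$$
The set $C$ is a finite union of disjoint compact convex sets. The set $C'$ is open, has finitely many components, contains $C$ and misses $M$. Moreover $\gamma$ is supported in $P_1\times C$, and $\alpha'=0$ on $P_2\times C'$.

\emph{Step 2: switching off $b$ along a channel to $w$.} Call a segment $J\subset U$ \emph{transverse} if it lies in a hyperplane $\{\xi_J\cdot y=t_J\}$ with $\xi_J\cdot v>0$ on $\overline P\times J$. By (T2) and $q\ge2$, each point of $U$ has a neighborhood over which two independent vectors satisfy this inequality. Their orthogonal hyperplanes span $\R^q$, so the point is joined to every nearby point by two short transverse segments. Since $U\setminus M$ is connected, it contains a connected finite union $T$ of transverse segments that contains $w$ and meets every component of $C'$.

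For each segment $J$ of $T$, let $\chi_J\geq0$ be smooth, equal to $1$ on $P_2\times J$, with compact support in $(P\times U)\cap\{\xi_J\cdot v>0\}$. Put
$$V''=V'-\delta\sum_J\chi_J\arctan r_J,\qquad r_J=\frac L\delta(\xi_J\cdot y-t_J).$$
For any fixed continuous field $Y$ with second component $v$,
$$\nabla V''\cdot Y=\nabla V'\cdot Y-L\sum_J\frac{\chi_J\;\xi_J\cdot v}{1+r_J^2}+O(\delta),$$
where the error has a fixed compact support and is uniform in $L>0$. Take $\delta$ small and then $L$ large. Then $V''$ is a Lyapunov function of $(\alpha'b+\gamma G^w,v)$, and in addition $\nabla V''\cdot(\gamma G^w,v)<0$ on $P_2\times T$.

The last inequality holds on an open neighborhood of $P_2\times T$ in $P\times U$. Let $\chi'$ be a cut-off with values in $[0,1]$, compactly supported in this neighborhood, and equal to $1$ on $P_2\times T'$, where $T'\subset U\setminus M$ is a connected open neighborhood of $T$. Put $\alpha=(1-\chi')\alpha'$. By convexity, $V''$ is a Lyapunov function of $(\alpha b+\gamma G^w,v)$. The open set $U'=C'\cup T'\subset U\setminus M$ is connected, it contains $C$ and $w$, and $\alpha=0$ on $P_2\times U'$.

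\emph{Step 3: moving $C$ to $w$.} There is a smooth isotopy $(\phi^t)$ of $\R^q$, compactly supported in $U'$, such that $\phi^1(C)$ lies in any prescribed neighborhood of $w$. Indeed, first contract each convex piece of $C$ towards one of its points. Then move these finitely many points near $w$, which is possible in a connected manifold of dimension at least two.

Let $\kappa:\R^d\to[0,1]$ be smooth, equal to $1$ on $P_1$ and supported in $P_2$. Put $\Phi^t(z,y)=(z,\phi^{t\kappa(z)}(y))$. On the support of $\gamma$, the map $G\circ\Phi^1$ is as close to $G^w$ as we wish. Since $\alpha$, $\gamma$ and $V''$ were fixed before $(\phi^t)$, the function $V''$ is a Lyapunov function of $(\alpha b+\gamma\,G\circ\Phi^1,v)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{step}]
Take $(a,v)$ and $R$ from Lemma \ref{clock}, and let $V$ be a Lyapunov function of $(a,v)$. The map $v$ is fixed from now on. The set
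$$K=\{x\ne0:\nabla V(x)\cdot(F(x),v(x))\ge0\}$$
is closed in $\R^n$ and contained in $\{|x|>R,\ v\ne0\}$. If it is empty, we are done.

\emph{Step 1: finding good velocities in the fibers.} Let $x_0=(z_0,y_0)\in K$ and $R_0=\max\{R,|x_0|/2\}$. By Lemma \ref{clock}(iii) and $q\geq2$, the open set
$$\Omega=\{y:|(z_0,y)|>R_0,\ v(z_0,y)\ne0\}$$
is connected, and it is dense outside a bounded set. At $x_0$ we have $\nabla_zV\cdot(a-F)<0$. So $p=(\nabla_zV(x_0),0)$ is orthogonal to $E$ but not to $E'$. Since $E$ drives $E'$, there is $w\in\Omega$ with $\nabla_zV(x_0)\cdot F(z_0,w)<0$.

Let $U$ be a connected open set containing $y_0$ and $w$, with compact closure in $\Omega$. For small enough open balls $P\ni z_0$ and $Q\ni y_0$, with $Q\subset U$, we have:
\begin{itemize}
\item $|x|>R_0$ and $v\neq0$ on $S=\overline P\times\overline U$;
\item (T1) and (T2) hold, with $\xi=v(x_0)$ and $\xi_y=v(z_0,y)$;
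\item $\nabla_zV\cdot F^w<0$ on $\overline P\times\overline Q$.
\end{itemize}
Cover each compact set $K\cap\{l\le|x|\le l+1\}$, $l\in\mathbb N$, by finitely many boxes $P\times Q$ attached to its own points. This gives a countable family $(P_i,Q_i,U_i,w_i,S_i)$. The compact sets $S_i$ are locally finite, by the choice of $R_0$. After small perturbations, the $w_i$ are distinct. Choose continuous functions $c_i\ge0$ with compact supports in $P_i\times Q_i$, large on compact subsets that still cover $K$. Then $V$ is a Lyapunov function of
$$\Big(F+\sum_ic_iF^{w_i},\ v\Big).$$

\emph{Step 2: ordering the terms.} We number the family so that
\begin{equation}\label{order}
\text{no infinite sequence }i_1<i_2<\cdots\text{ has }S_{i_k}\cap S_{i_{k+1}}\ne\emptyset\text{ for all }k.
\end{equation}
This is possible. In the intersection graph of the $S_i$, every vertex has finite degree. In each component choose a root, and list the finite layers at given distance from it in the order $0,2,1,4,3,6,5,\dots$. Then interleave the lists of the components. An increasing path can leave an even layer only for an adjacent odd one, and cannot leave an odd layer. It is therefore finite.

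\emph{Step 3: removing the terms.} We construct vertical isotopies $(\Phi_i^t)$ supported in $S_i$, and successive corrections of the form
$$\Big(\lambda_i\,F\circ\Phi^1_1\circ\dots\circ\Phi^1_i+\mu_i\sum_{j>i}c_jF^{w_j},\ v\Big),$$
with continuous $\lambda_i,\mu_i\ge0$ and $\lambda_0=\mu_0=1$. At stage $i$, apply Lemma \ref{transfer} to $(P_i,Q_i,U_i,w_i)$ with
\begin{align*}
G&=F\circ\Phi_1^1\circ\dots\circ\Phi_{i-1}^1, & b&=\lambda_{i-1}G+\mu_{i-1}\sum_{j>i}c_jF^{w_j},\\
c&=\mu_{i-1}c_i, & M&=\{w_j:j\ne i,\ S_j\cap S_i\ne\emptyset\}.
\end{align*}
By the choice of $M$ at the earlier stages, the earlier isotopies fix $P_i\times\{w_i\}$ pointwise. Thus $cG^{w_i}=cF^{w_i}$, and the field at stage $i-1$ is indeed $(b+cG^{w_i},v)$. Since $\alpha$ vanishes on the support of the new isotopy, $\alpha G=\alpha\,G\circ\Phi_i^1$. So the corrected field has the required form, with $\lambda_i=\alpha\lambda_{i-1}+\gamma$ and $\mu_i=\alpha\mu_{i-1}$.

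\emph{Step 4: changing coordinates.} The composition $\Phi^t=\Phi_1^t\circ\Phi_2^t\circ\cdots$ is locally finite. It is therefore smooth in $(t,x)$, and each $\Phi^t$ is an injective local diffeomorphism. To see that it is onto, take a point $x^0$ and put $x^i=(\Phi_i^t)^{-1}(x^{i-1})$. If $x^i\ne x^{i-1}$, both points lie in $S_i$. By \eqref{order}, the sequence $(x^i)$ is eventually constant, and $\Phi^t$ maps its limit to $x^0$. So $(\Phi^t)$ is a vertical isotopy. It is the identity outside the closed set $\bigcup_iS_i$, which misses $\D$ and the zeros of $v$.

The limit field of Step 3 is $(\lambda\,F\circ\Phi^1,v)$, where $\lambda\geq0$ and $\lambda=1$ outside $\bigcup_iS_i$. It has a Lyapunov function $W$. Replacing $\lambda$ by its maximum with a sufficiently small positive continuous function, we may assume $\lambda>0$. Consider the push-forwards
$$X_t=(\Phi^t)_*\Big(F\circ\Phi^t,\ \frac{v}{1-t+t\lambda}\Big),\qquad t\in[0,1].$$
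Since $\Phi^t$ preserves $z$, the first component of $X_t$ is $F$. The field being pushed forward equals $(F,v)$ near $\D$ and at every zero of $v$, so it vanishes only at the origin. Hence $(X_t)$ is a homotopy in $\X(E)$. It starts at $(F,v)$, which is homotopic to $X$. It ends at a field with the Lyapunov function $W\circ(\Phi^1)^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
We first treat the fully actuated case, using three classical facts.
\begin{itemize}
\item The basin $\mathcal A$ of $X$ is open. It carries a smooth positive definite function $V_\ell$ with compact sublevel sets and $\nabla V_\ell\cdot X<0$ outside the origin \cite{Ku,TP}.
\item The basin of an asymptotically stable equilibrium of a smooth field is diffeomorphic to $\R^n$ \cite{Wi}. This applies to $\mathcal A$, with the field $-\nabla V_\ell$.
\item Two orientation-preserving embeddings of a closed $n$-ball in $\R^n$ differ by a diffeomorphism of $\R^n$ \cite[Chapter 8, Theorem 3.1]{Hi}.
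\end{itemize}
Let $\D'\subset\mathcal A$ be a closed ball concentric with $\D$ and slightly larger. By these facts, there is a diffeomorphism $\Theta:\mathcal A\to\R^n$ equal to the identity on $\D'$. The field $Y=\Theta_*X$ equals $X$ on $\D'$ and has the Lyapunov function $V_\ell\circ\Theta^{-1}$.

Let $(\pi_t)$ be the radial deformation retraction of $\R^n$ onto $\D'$. Both $X\circ\pi_t$ and $Y\circ\pi_t$ are homotopies in $\X(\R^n)$, and they have the same end point. So $X$ is homotopic to $Y$ in $\X(E_r)$.

Now apply Proposition \ref{step} to $(E_{r-1},E_r),\dots,(E_0,E_1)$ in turn. All these spaces have dimension at least $m\ge2$. We obtain a field in $\X(E_0)$ with a Lyapunov function. It has the form $f+B\varphi$, where $\varphi$ is continuous and equal to $\varphi_\ell$ near $\D$. Hence $\varphi$ is a global stabilizer. If $\varphi_\ell$ is smooth near $\D$, approximate $\varphi$ by a smooth map that agrees with it near $\D$, closely enough to keep the strict Lyapunov inequality.
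\end{proof}

\subsection{Proof of Theorem \ref{branch}}

\begin{proof}
Use coordinates $(z,y)$ adapted to $E_0$, as above. The closed loops are the fields $(F,v)$ with $v$ continuous, and $Z=F^{-1}(0)$. By stabilizability, $F$ is a submersion at the origin, so it is part of a local coordinate system $(F,\zeta)$. If the origin is an isolated zero of $(F,v)$, the homotopy $(F,v(tF,\zeta))$ shows that its index is, up to sign, the local degree of $v|_Z$. An asymptotically stable equilibrium has index $(-1)^n$ \cite[Theorem 52.1]{KZ}. (For a merely continuous field, first deform it linearly to minus the gradient of a local Lyapunov function.) So $v|_Z$ has local degree $\pm1$ for every local stabilizer.

(a)$\Rightarrow$(c). Take $\psi=v|_Z$, where $(F,v)$ is the globally stable closed loop.

(c)$\Rightarrow$(b). Let $(F,v_\ell)$ be the closed loop of a local stabilizer. After composing $\psi$ with a reflection if necessary, $\psi$ and $v_\ell|_Z$ have the same local degree. By Hopf's theorem, they are homotopic as maps from a small sphere in $Z$ to $\R^m\setminus\{0\}$. Inserting this homotopy in an annulus gives a continuous map on $Z$ that equals $v_\ell$ near the origin and has no other zero. By Tietze's theorem, it extends to a continuous $v$ on $\R^n$ equal to $v_\ell$ near the origin. The field $(F,v)$ satisfies Assumptions \ref{A1} and \ref{A3}, and Theorem \ref{main} applies with a small ball $\D$.

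(b)$\Rightarrow$(a). A linear local stabilizer exists.

Suppose now that all points of $Z_0$ are regular. Then $Z_0$ is a connected orientable $m$-manifold without boundary, and it is open and closed in $Z$. If it is bounded, it is compact, and every continuous map from $Z_0$ to $\R^m$ has degree zero. Then (c) fails.

If $Z_0$ is unbounded, it is not compact, so $H^m(Z_0;\mathbb Z)=0$. Let $\psi$ be a chart centered at the origin, restricted to a closed disc $\Delta\subset Z_0$. The only obstruction to extending $\psi|_{\partial\Delta}$ to a map from $Z_0\setminus\operatorname{int}\Delta$ to $\R^m\setminus\{0\}$ lies in $H^m(Z_0,\Delta;\mathbb Z)\cong H^m(Z_0;\mathbb Z)=0$. Extend $\psi$ in this way, and by a nonzero constant on $Z\setminus Z_0$. This proves (c).
\end{proof}

\section{Conclusion}\label{sec:concl}

For systems \eqref{sys} with at least two inputs that satisfy Assumption \ref{A2}, the loss of triangular structure does not by itself call for hybrid feedback. A local stabilizer extends to a static global one unless every extension creates a second equilibrium. With a stabilizable linearization and a regular branch of equilibria, this happens exactly when the branch is bounded.

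The feedbacks constructed here oscillate rapidly in space, and we have no useful bound on their size. Input-dependent terms such as those of \cite{SAP} fit into \eqref{sys} only after integrators are added, so their static theory is not settled here. For one input, the last example of Section \ref{sec:ill} shows that other obstructions exist, and an exact criterion remains to be found.

\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev and A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.

\bibitem{ABGSS} V.~Andrieu, L.~Brivadis, J.-P.~Gauthier, L.~Sacchelli and U.~Serres, \emph{From local to global asymptotic stabilizability for weakly contractive control systems}, arXiv:2005.09872.

\bibitem{AP} V.~Andrieu and C.~Prieur, \emph{Uniting two control Lyapunov functions for affine systems}, IEEE Trans. Automat. Control \textbf{55} (2010), 1923--1927.

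\bibitem{Br} R.~W. Brockett, \emph{Asymptotic stability and feedback stabilization}, Differential Geometric Control Theory, Birkh\"auser, 1983, 181--191.

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag and A.~I. Subbotin, \emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans. Automat. Control \textbf{42} (1997), 1394--1407.

\bibitem{Co90} J.-M. Coron, \emph{A necessary condition for feedback stabilization}, Systems Control Lett. \textbf{14} (1990), 227--232.

\bibitem{Co95} J.-M. Coron, \emph{On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law}, SIAM J. Control Optim. \textbf{33} (1995), 804--833.

\bibitem{CP} J.-M. Coron and L.~Praly, \emph{Adding an integrator for the stabilization problem}, Systems Control Lett. \textbf{17} (1991), 89--104.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev, \emph{Introduction to the $h$-Principle}, American Mathematical Society, 2002.

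\bibitem{Gr} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{Hi} M.~W. Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{JK} V.~Jurdjevic and I.~Kupka, \emph{Polynomial control systems}, Math. Ann. \textbf{272} (1985), 361--368.

\bibitem{KZ} M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.

\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos and P.~Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.

\bibitem{Ku} J.~Kurzweil, \emph{On the inversion of Lyapunov's second theorem on stability of motion}, Amer. Math. Soc. Transl. (2) \textbf{24} (1963), 19--77.

\bibitem{Kv} M.~D. Kvalheim, \emph{Obstructions to asymptotic stabilization}, arXiv:2205.07840.

\bibitem{Lo} E.~N. Lorenz, \emph{Predictability: a problem partly solved}, Proc. ECMWF Seminar on Predictability, vol.~1, 1996, 1--18.

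\bibitem{PG} S.~Pavlichkov and S.~S. Ge, \emph{Global stabilization of the generalized MIMO triangular systems with singular input-output links}, IEEE Trans. Automat. Control \textbf{54} (2009), 1794--1806.

\bibitem{Pr} C.~Prieur, \emph{Uniting local and global controllers with robustness to vanishing noise}, Math. Control Signals Systems \textbf{14} (2001), 143--172.

\bibitem{PGT} C.~Prieur, R.~Goebel and A.~R. Teel, \emph{Hybrid feedback control and robust stabilization of nonlinear systems}, IEEE Trans. Automat. Control \textbf{52} (2007), 2103--2117.

\bibitem{SAP} H.~Stein Shiromoto, V.~Andrieu and C.~Prieur, \emph{Combining a backstepping controller with a local stabilizer}, arXiv preprint, March 2015.

\bibitem{TP} A.~R. Teel and L.~Praly, \emph{A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions}, ESAIM Control Optim. Calc. Var. \textbf{5} (2000), 313--367.

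\bibitem{Ts} J.~Tsinias, \emph{Triangular systems: a global extension of the Coron--Praly theorem on the existence of feedback-integrator stabilisers}, European J. Control \textbf{3} (1997), 37--46.

\bibitem{Wi} F.~W. Wilson, \emph{The structure of the level surfaces of a Lyapunov function}, J. Differential Equations \textbf{3} (1967), 323--329.

\end{thebibliography}
\end{document}
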